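# A SHORT PROOF OF THE MISE RATE FOR VARIABLE KERNEL MASS, WITH A CORRECTION AT THE EDGE OF THE SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a compactly supported density in $C^4(R)$. Sturgeon (2003) multiplies a rectangular kernel by a factor depending on $f$. His main result is that the estimator combines the bias of a kernel of order 4 with the smaller variance of the rectangular kernel, and so has a reduced MISE of order $n^{-8/9}$. We give a short proof, with exact constants, provided the factor is bounded below. This can always be arranged by taking its positive part. The original argument takes such a bound for granted, and we show that the MISE can diverge without it. Under Sturgeon's conditions on the zeros and inflection points of $f$, we also prove the rate $n^{-8/9}$ when the mass is evaluated at the kernel center.

**AMS Subject Classification:** 62G07, 62G20.

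**Key words and phrases:** Variable kernel mass, bias reduction, boundary effects.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f\in C^4(R)$ with compact support $S$. A kernel $K$ yields the estimator $\hat f(x)=n^{-1}\sum K(x,X_i)$, whose error is measured by

$$B(x)=E\hat f(x)-f(x),\qquad \mathrm{VAR}(x)=\operatorname{Var}\hat f(x),\qquad \mathrm{MISE}(K)=\int_R\big(B^2+\mathrm{VAR}\big).$$

Kernels of order 4 and bandwidth $h$ have bias $O(h^4)$, but they take negative values. Several methods reach the same order with a nonnegative estimator. Abramson [1] varies the bandwidth, and McKay [7] controls that variation where $f$ is small. Terrell and Scott [10] and Jones, Linton and Nielsen [5] use multiplicative corrections; see also [6]. Hall and Turlach [4] attach weights to the observations.

Sturgeon [9] varies the mass of a rectangular kernel. His main result (Propositions 4.1 and 4.2 and Corollary 4.1 of [9]) states that this reproduces the bias of a kernel of order 4, removes the extra variance of that kernel, and gives $\mathrm{MISE}=O(n^{-8/9})$. His is the only proof known to us. It divides $S$ into convex and concave parts, estimates the lengths of the remaining sets and of several boundary sets, and uses approximations that require the negative mass to be small. Two questions arise:

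(1) Can this apparatus be avoided?

(2) Is the result correct near the edge of $S$, where the mass factor is a ratio of two very small numbers?

The answer to (1) is yes. The factor is automatically bounded above. Once it is also bounded below, one Taylor expansion controls bias and variance uniformly on the whole line, and the MISE follows by integration. The complete proof occupies Sections 2 and 3. It needs no condition on curvature, on inflection points, or on the size of the negative mass.

The answer to (2) is no, so the result cannot be proved exactly as printed. Proposition 3.6 of [9] asserts that the factor is nonnegative, but Section 4 shows that this fails for every $f$, at arbitrarily small bandwidths. It also exhibits a density, satisfying the assumptions on $f$ in [9], for which the MISE tends to infinity at bandwidths of order $n^{-1/9}$. Taking the positive part of the factor restores the main result for every $f$, and changes the kernel only where it fails to be nonnegative. The same proof covers the unchanged kernel whenever its factor is bounded below.

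Section 5, which the main proof does not need, treats the mass evaluated at the kernel center. This form is announced in the abstract of [9], but its error bounds are not proved there.

The kernel and the two identities (2.3) below are Sturgeon's. Writing a kernel of order 4 as a combination of two bandwidths is the device of Schucany and Sommers [8]. That removing negative values moves an estimate toward $f$ is a standard observation (cf. Gajek [2]); here it is applied to the mean. As in [9], the mass depends on the unknown $f$, and nothing is claimed about pilot estimates of it.

## 2. PRELIMINARIES

Fix $\beta>1$ and put $U=1/(\beta(\beta+1))$. Our $h$ is the $h_1$ of [9], where $\beta=3$. Asymptotic statements refer to $h\to0$ and are uniform in $n$. Constants may depend on $f$ and on the fixed parameters.

**DEFINITION 2.1.** The rectangular kernel and its companion of order 4 are

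$$K_r(x,X)=\frac1h\,1_{\{|x-X|<h/2\}},\qquad K_w(x,X)=(1+U)K_r(x,X)-\frac{U}{(\beta-1)h}\,1_{\{h/2\le|x-X|<\beta h/2\}}.$$

Subscripts on $\hat f$, $B$ and VAR indicate the kernel. Let $A_hg(x)$ be the average of $g$ over $(x-h/2,\,x+h/2)$. Put $a=A_hf$, and let $b(x)$ be the average of $f$ over $\{t: h/2\le|x-t|<\beta h/2\}$. Then

$$E\hat f_r=a,\qquad E\hat f_w=w:=(1+U)a-Ub.$$

Note that $a>0$ on $S$.

**DEFINITION 2.2.** Sturgeon's mass factor ([9], equation (3.8)) is

$$M_0=1+U(1-b/a)=w/a\ \text{ on } S,\qquad M_0=1\ \text{ off } S.$$

Fix a constant $L\ge0$, and define

$$M=\max(M_0,-L),\qquad K_m(x,X)=M(x)\,K_r(x,X).$$

Since $b\ge0$, we have $-L\le M\le1+U$.

Two choices of $L$ matter.

* For $L=0$, the kernel $K_m$ is nonnegative.
* If $b\le Ca$ on $S$ for small $h$, then $L=UC$ gives $M=M_0$, so $K_m$ is exactly the kernel of [9]. The argument in [9] uses the stronger relation $b/a\approx1$. An example with $b\le Ca$ is $f\propto(1-x^2)_+^5$, for which $a\asymp(1-|x|+h)^5$ and $b=O((1-|x|+h)^5)$ on $S$.

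**LEMMA 2.1.** *With $c=\beta^2/1920$, uniformly on $R$,*

$$a=f+\frac{h^2}{24}f''+\frac{h^4}{1920}f^{(4)}+o(h^4),\tag{2.1}$$

$$B_w=-c\,h^4f^{(4)}+o(h^4).\tag{2.2}$$

*Proof.* Average the Taylor expansion of $f(x+t)$ over $|t|<h/2$. The remainder is uniform because $f^{(4)}$ is uniformly continuous. This gives (2.1). Since $(\beta-1)b=\beta A_{\beta h}f-a$, we have

$$w=\frac{\beta^2A_hf-A_{\beta h}f}{\beta^2-1}.$$

Now apply (2.1) at the bandwidths $h$ and $\beta h$. ∎

Because $\hat f_m=M\hat f_r$ and $M$ is not random,

$$E\hat f_m=Ma,\qquad \mathrm{VAR}_m=M^2\,\mathrm{VAR}_r.\tag{2.3}$$

Squaring the kernels in Definition 2.1 gives

$$nh\,\mathrm{VAR}_r=a(1-ha),\qquad nh\,\mathrm{VAR}_w=(1+U)^2a+\frac{U^2}{\beta-1}\,b-hw^2.\tag{2.4}$$

## 3. ESTIMATOR PERFORMANCE

Put

$$D=c^2\int_R\big(f^{(4)}\big)^2,\qquad \kappa=(1+U)^2+\frac{U^2}{\beta-1}>1.$$

Here $D>0$, since $f$ is not a polynomial.

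**PROPOSITION 3.1.** *Let $f\in C^4(R)$ be a density with compact support $S$, and fix $\beta>1$ and $L\ge0$.*

(a) *$B_m=O(h^4)$ uniformly on $R$. On $S$ we have $|B_m|\le|B_w|$, and $B_m=B_w$ wherever $M=M_0$. On each compact subset of $\{f>0\}$, $M=M_0$ for small $h$ and $M\to1$ uniformly.*

(b) *Uniformly on $R$,*

$$nh\,(\mathrm{VAR}_m-\mathrm{VAR}_r)=O(h^2),\qquad nh\,\mathrm{VAR}_m\to f,\qquad nh\,\mathrm{VAR}_w\to\kappa f.$$

(c) *The integrated errors satisfy*

$$\mathrm{MISE}(K_m)\sim Dh^8+\frac1{nh},\qquad \mathrm{MISE}(K_w)\sim Dh^8+\frac{\kappa}{nh}.$$

*Proof.* (a) On $S$, the mean $Ma=\max(w,-La)$ either equals $w$ or satisfies $w<Ma\le0\le f$. In both cases $|B_m|\le|B_w|$, which is $O(h^4)$ by (2.2). Off $S$, all derivatives of $f$ vanish, so $B_m=a=o(h^4)$ by (2.1). The last assertion holds because $w$ and $a$ both tend to $f$ uniformly.

(b) By (a) and (2.1), $Ma-a=O(h^2)$. Since $M$ is bounded, (2.3) and (2.4) give

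$$nh\,(\mathrm{VAR}_m-\mathrm{VAR}_r)=(M+1)(Ma-a)(1-ha)=O(h^2).$$

The two limits now follow from (2.4), as $a$, $b$ and $w$ tend to $f$ uniformly.

(c) For $h\le1$, all biases and variances vanish outside a fixed bounded interval. Integrating (b) gives the two variance terms, and (2.2) gives $\int B_w^2\sim Dh^8$.

It remains to find $\int B_m^2$. Where $f(x)>0$, (a) and (2.2) show that

$$h^{-4}B_m(x)\to-c\,f^{(4)}(x).$$

The same limit holds at a nonisolated zero of $f$. There the derivatives up to order 4 vanish, so $B_m=Ma=o(h^4)$ by (2.1). The isolated zeros are countable, and $h^{-4}B_m$ is bounded by (a). Bounded convergence yields $\int B_m^2\sim Dh^8$. ∎

**COROLLARY 3.1.** *Under the same assumptions, the asymptotically optimal bandwidths for $K_m$, among sequences tending to zero, are those equivalent to*

$$h_n=(8Dn)^{-1/9}=460800^{1/9}\,\beta^{-4/9}\Big[\int_R\big(f^{(4)}\big)^2\Big]^{-1/9}n^{-1/9}.$$

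*For these bandwidths,*

$$\mathrm{MISE}(K_m)\sim\tfrac98(8D)^{1/9}\,n^{-8/9}.$$

*The corresponding minimum for $K_w$ is asymptotically $\kappa^{8/9}$ times as large.*

*Proof.* For $h=sh_n$,

$$Dh^8+\frac1{nh}=\frac{s^8+8/s}{8nh_n}.$$

The numerator decreases to the value 9 at $s=1$ and then increases. For $K_w$, replace $n$ by $n/\kappa$. ∎

Since $460800^{1/9}\approx4.259$, these are formulas (4.4) and (4.5) of [9]. For $\beta=3$, the variance ratio is $\kappa=113/96$.

## 4. THE NEED FOR A LOWER BOUND ON THE MASS FACTOR

Write $K_0=M_0K_r$ for the kernel as printed in [9]. Its bias equals $B_w$ on $S$, and $\mathrm{VAR}_0/\mathrm{VAR}_r=M_0^2\to1$ at each point where $f>0$. The claims that fail are its nonnegativity and its MISE rate.

**PROPOSITION 4.1.** *For every compactly supported density in $C^4(R)$ and every $\beta>1$, there are arbitrarily small $h$ for which $M_0(\min S)<0$.*

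*Proof.* Take $\min S=0$ and put $F(t)=\int_0^tf$. Then $F(t)>0$ for $t>0$, and $F(t)=o(t^5)$ as $t\to0$. By the formula for $w$ in the proof of Lemma 2.1, $w(0)$ has the sign of

$$\beta^3F(h/2)-F(\beta h/2).$$

If this were nonnegative for all small $h$, then $F(t)/t^3$ would be positive and nondecreasing along some sequence $t=t_0\beta^{-k}$, $k\to\infty$. But $F(t)/t^3\to0$. ∎

The next density is smooth and positive on $(0,1)$. It has finitely many inflection points, because $f''/f$ is a nonzero rational function there.

**PROPOSITION 4.2.** *Let $\beta=3$, and let $f(x)\propto\exp\big(-1/x-1/(1-x)\big)$ on $(0,1)$, with $f=0$ elsewhere. There is $\delta>0$ such that, for all small $h$ and all $n$,*

$$\mathrm{MISE}(K_0)\ge\delta\big(h^8+n^{-1}e^{1/(6h)}\big).$$

*Thus $\mathrm{MISE}(K_0)\to\infty$ when $h\asymp n^{-1/9}$, and no bandwidth sequence tending to zero achieves a better order than $(\log n)^{-8}$.*

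*Proof.* On $(0,1/2)$, $f$ is increasing and $f(t)\asymp e^{-1/t}$. For $0\le x\le h/10$,

$$a(x)\le f(3h/5),\qquad b(x)\ge\frac1{2h}\int_{4h/3}^{3h/2}f\ge\frac{f(4h/3)}{12}.$$

As $5/3-3/2=1/6$, it follows that $b^2/a\ge\delta_1e^{1/(6h)}$ on this interval, for some $\delta_1>0$. Since $b$ is bounded, $b/a\to\infty$ uniformly there, so $|w|\ge Ub/2$ for small $h$. Consequently, for some $\delta_2>0$,

$$nh\,\mathrm{VAR}_0=\frac{w^2}{a}(1-ha)\ge\delta_2\,e^{1/(6h)}\qquad\text{on }[0,h/10].$$

Integrate, and add $\int_SB_w^2\sim Dh^8$. For the last assertion, use the term $h^8$ if $h\ge1/(6\log n)$, and the other term otherwise. ∎

## 5. MASS EVALUATED AT THE KERNEL CENTER

We now consider

$$\tilde f(x)=\frac1n\sum N(X_i)\,K_r(x,X_i).$$

The mass in the abstract of [9] is $N_0=1-d/a$ on $S$, where $d=h^2f''/24$. The following properties of $f$ are used in [9]; see Lemma 2.0 and the paragraph before Definition 3.5 there.

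**CONDITION 5.1.** The density $f$ has finitely many zeros in $S$, and $f''$ vanishes at each of them. Also, $f''$ changes sign only finitely often.

The first inequality below is of Glaeser type (cf. [3]).

**LEMMA 5.1.** *Under Condition 5.1, $(f'')^2\le Cf$ on $R$ for some constant $C$, and $f\le2a$ on $R$ for small $h$.*

*Proof.* Both claims are clear off $S$ and on compact subsets of $\{f>0\}$. It suffices to work near a zero $z\in S$. There $f=f'=f''=0$, and $f\ge0$ forces $f'''(z)=0$. On each side of $z$, $f''$ has locally a constant sign, which is nonnegative because $f\ge0$. So $f$ is convex near $z$, and $f\le a$ on a smaller neighborhood for small $h$.

Let $\Lambda=\sup|f^{(4)}|$. By symmetry, take $x>z$ near $z$, and assume $f''(x)>0$. Put $t=(2f''(x)/\Lambda)^{1/2}$. Since $f''(x)\le\Lambda(x-z)^2/2$, we have $t\le x-z$. Hence $f$, $f'$ and $f''$ are nonnegative at $x-t$. The error bound for linear interpolation gives

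$$f''(x-s)\ge(1-s/t)f''(x)-\Lambda s(t-s)/2,\qquad 0\le s\le t.$$

By Taylor's formula at $x-t$,

$$f(x)\ge\int_0^ts\,f''(x-s)\,ds\ge\frac{t^2f''(x)}6-\frac{\Lambda t^4}{24}=\frac{f''(x)^2}{6\Lambda}.\qquad∎$$

**PROPOSITION 5.1.** *Let $f$ be as in Proposition 3.1, and assume Condition 5.1. Let $N$ be $N_0$, $\max(N_0,0)$ or $M$. Then, uniformly on $R$,*

$$E\tilde f=f+O(h^4),\qquad nh\operatorname{Var}\tilde f\to f.$$

*In particular, the MISE of $\tilde f$ is $O(n^{-8/9})$ when $h\asymp n^{-1/9}$.*

*Proof.* In each case $Na=f+O(h^4)$ on $S$. For $N_0$ this is (2.1), and taking the positive part only moves $Na$ toward $f$. For $M$ it is Proposition 3.1(a).

Next, $(a-f)^2=O(h^4a)$. Where $a\le h^4$, this follows from $|a-f|\le a$. Where $a>h^4$, (2.1) and Lemma 5.1 give

$$(a-f)^2\le2d^2+O(h^8)=O(h^4a).$$

Since $f/a\le2$, we obtain on $S$

$$Nf=\frac{f^2}{a}+O(h^4)=2f-a+\frac{(a-f)^2}{a}+O(h^4)=f-d+O(h^4).\tag{5.1}$$

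Off $S$, both $Nf$ and $f-d$ vanish. As $A_hf''=f''+O(h^2)$,

$$E\tilde f=A_h(Nf)=a-d+O(h^4)=f+O(h^4).$$

For the first two choices of $N$, Lemma 5.1 gives $(N-1)^2f\le d^2f/a^2=O(h^4)$ on $S$. For $N=M$, (5.1) gives $(M-1)^2f=(M-1)(Mf-f)=O(h^2)$. Hence $N^2f=2Nf-f+(N-1)^2f\to f$ uniformly, and

$$nh\operatorname{Var}\tilde f=A_h(N^2f)-h(E\tilde f)^2\to f.$$

Integration over a fixed bounded interval gives the MISE bound. ∎

The kernel $K_{m1}$ of [9], with its factor bounded below, is the case $N=M$ with $\tilde f$ replaced by $\hat f_r$ off $S$. The same conclusions hold for it, because $\hat f_r$ has bias $o(h^4)$ off $S$ and the same variance limit.

Proposition 5.1 gives the order of the bias, but the comparison with $K_w$ in Corollary 3.1 does not carry over. Indeed, $N_0f=f-d+d(a-f)/a$, so for $N=N_0$, at each point where $f>0$,

$$h^{-4}(E\tilde f-f)\to\frac{10(f'')^2/f-7f^{(4)}}{5760}.$$

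For $f\propto(x^2+\varepsilon)(1-x^2)_+^5$, the $L^2$ norm of this limit tends to infinity as $\varepsilon\to0$, while $D$ stays bounded. By Fatou's lemma, for small fixed $\varepsilon$, this estimator has a larger asymptotic MISE than $\hat f_w$, each taken at its best bandwidth sequence tending to zero.

## REFERENCES

[1] I. S. Abramson, *On bandwidth variation in kernel estimates – a square root law*, Ann. Statist. 10 (1982), pp. 1217–1223.

[2] L. Gajek, *On improving density estimators which are not bona fide functions*, Ann. Statist. 14 (1986), pp. 1612–1618.

[3] M. Ghisi and M. Gobbino, *Higher order Glaeser inequalities and optimal regularity of roots of real functions*, arXiv:1107.2694.

[4] P. Hall and B. A. Turlach, *Reducing bias in curve estimation by use of weights*, Comput. Statist. Data Anal. 30 (1999), pp. 67–86.

[5] M. C. Jones, O. Linton and J. P. Nielsen, *A simple bias reduction method for density estimation*, Biometrika 82 (1995), pp. 327–338.

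[6] M. C. Jones, D. F. Signorini and N. L. Hjort, *On multiplicative bias correction in kernel density estimation*, arXiv:2605.30071.

[7] I. McKay, *A note on bias reduction in variable-kernel estimates*, Canad. J. Statist. 21 (1993), pp. 367–375.

[8] W. R. Schucany and J. P. Sommers, *Improvement of kernel type density estimators*, J. Amer. Statist. Assoc. 72 (1977), pp. 420–423.

[9] M. L. Sturgeon, *The use of variable kernel mass in density estimation*, Probab. Math. Statist. 23 (2003), pp. 189–207.

[10] G. R. Terrell and D. W. Scott, *On improving convergence rates for nonnegative kernel density estimators*, Ann. Statist. 8 (1980), pp. 1160–1163.
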